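# An Elementary Proof of a Characterization of Strong Duality for Quadratic Problems with Two Quadratic Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a quadratic function under two quadratic equality constraints, the first being dualized and the second kept as a geometric constraint. Flores-Bazán and Mastroeni characterized, by first- and second-order conditions, when a feasible point is optimal and strong duality holds in this sense. We give a simpler proof of their theorem in full generality. Its three cases, one regular and two singular, follow from a single application of the intermediate value theorem and basic linear algebra. The proof uses no contingent cones, polarity, multiplier rule or S-lemma.

**Keywords** Karush–Kuhn–Tucker conditions · Strong duality · Quadratic optimization

**Mathematics Subject Classification** 90C20 · 90C46

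## 1 Introduction

We study a quadratic programming problem whose feasible set is the intersection of two quadrics. Global optimality under one or two quadratic constraints has been widely investigated (see, e.g. [3, 6, 7]). The main theorem of Flores-Bazán and Mastroeni [3, Theorem 4.1] characterizes optimality together with strong duality when only the first constraint is dualized. It requires no constraint qualification and has three cases. At the given point, the second constraint has a nonzero gradient, or a zero gradient and a semidefinite Hessian, or a zero gradient and an indefinite Hessian.

The substance of the theorem is the necessity of the first-order conditions. In [3], which contains the only proof known to us, these are obtained by computing the contingent cone of the second quadric and its polar in each case, with the help of results from [2] and [6].

Our aim is to replace these computations by one observation: near a constrained minimizer, an equality constraint has the same strict sign along any two descent directions of the function being minimized. In each of the three cases, failure of the first-order condition immediately yields two directions that violate this rule.

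In Sect. 2 we fix the notation and prove the observation. In Sect. 3 we state and prove the theorem, and then compare the argument with the literature. No cited result is used in the proofs.

## 2 Preliminary Results

A symmetric matrix $M$ is called positive semidefinite on $D\subseteq\mathbb R^n$ if $v^\top Mv\ge 0$ for all $v\in D$. By homogeneity and continuity, the inequality then extends to $\operatorname{cl}\operatorname{cone}D$, the closure of $\bigcup_{t\ge0}tD$. Diagonalizing $M$ shows that its range is $(\ker M)^\perp$. It also shows that, if $M$ is positive or negative semidefinite, then $v^\top Mv=0$ if and only if $Mv=0$. We write $[u,w]$ for the segment joining $u$ and $w$, where $u=w$ is allowed.

**Lemma 2.1** *Let $q(v):=p^\top v+\frac12v^\top Hv$, with $p\in\mathbb R^n$ and $H$ symmetric, and let $h:\mathbb R^n\to\mathbb R$ be continuous. Assume that $q(v)\ge0$ whenever $h(v)=0$. If $p^\top u<0$ and $p^\top w<0$, then*

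$$h(tu)\,h(tw)>0\quad\text{for all sufficiently small } t>0. \tag{1}$$

*Proof* On $[u,w]$, the function $p^\top v$ is at most $\max\{p^\top u,p^\top w\}<0$, and $v^\top Hv$ is bounded. Hence, for all sufficiently small $t>0$,

$$q(tv)=t\left(p^\top v+\tfrac t2\,v^\top Hv\right)<0,\qquad\forall v\in[u,w].$$

Thus $h$ has no zero on $[tu,tw]$, and the intermediate value theorem gives (1). □

## 3 The Problem with Two Quadratic Equality Constraints

Let

$$f(x):=\tfrac12x^\top Ax+a^\top x+\alpha,\qquad g_i(x):=\tfrac12x^\top B_ix+b_i^\top x+\beta_i,\quad i=1,2,$$

where $A,B_i$ are real symmetric matrices of order $n$, $a,b_i\in\mathbb R^n$ and $\alpha,\beta_i\in\mathbb R$. Put $C:=\{x\in\mathbb R^n:g_2(x)=0\}$ and $K:=\{x\in C:g_1(x)=0\}$, and consider the problem

$$\mu:=\inf\{f(x):x\in K\}. \tag{2}$$

Following [3], *strong duality holds* for (2) if there exists $\lambda_1\in\mathbb R$ such that

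$$\inf_{x\in C}\,[f(x)+\lambda_1g_1(x)]=\mu .$$

The next statement is [3, Theorem 4.1]. We omit its hypothesis $\mu\in\mathbb R$, which is not needed.

**Theorem 3.1** *Let $\bar x\in K$ and consider the assertion*

(S) *$\bar x$ is an optimal solution of (2) and strong duality holds.*

(a) *If $\nabla g_2(\bar x)\neq0$, then (S) holds if and only if there exist $\lambda_1,\lambda_2\in\mathbb R$ such that*
$$\nabla f(\bar x)+\lambda_1\nabla g_1(\bar x)+\lambda_2\nabla g_2(\bar x)=0$$
*and $A+\lambda_1B_1+\lambda_2B_2$ is positive semidefinite on $C-\bar x$ (hence on $\operatorname{cl}\operatorname{cone}(C-\bar x)$).*

(b) *If $\nabla g_2(\bar x)=0$ and $B_2$ is positive or negative semidefinite, then (S) holds if and only if there exist $\lambda_1\in\mathbb R$ and $y\in\mathbb R^n$ such that*
$$\nabla f(\bar x)+\lambda_1\nabla g_1(\bar x)+B_2y=0$$
*and $A+\lambda_1B_1$ is positive semidefinite on $\ker B_2$.*

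(c) *If $\nabla g_2(\bar x)=0$ and $B_2$ is indefinite, then (S) holds if and only if there exists $\lambda_1\in\mathbb R$ such that*
$$\nabla f(\bar x)+\lambda_1\nabla g_1(\bar x)=0$$
*and $A+\lambda_1B_1$ is positive semidefinite on $C-\bar x$ (hence on $\operatorname{cl}\operatorname{cone}(C-\bar x)$).*

*Proof* For $\lambda_1\in\mathbb R$, set $p:=\nabla f(\bar x)+\lambda_1\nabla g_1(\bar x)$, $H:=A+\lambda_1B_1$ and $r:=\nabla g_2(\bar x)$. Since $g_1(\bar x)=g_2(\bar x)=0$, we have

$$\begin{aligned}
q(v)&:=(f+\lambda_1g_1)(\bar x+v)-f(\bar x)=p^\top v+\tfrac12v^\top Hv,\\
h(v)&:=g_2(\bar x+v)=r^\top v+\tfrac12v^\top B_2v .
\end{aligned}$$

The inequalities $\inf_C(f+\lambda_1g_1)\le\mu\le f(\bar x)$ always hold, and (S) says that both are equalities for some $\lambda_1$. Thus (S) holds if and only if, for some $\lambda_1$,

$$q\ge0\quad\text{on}\quad Z:=\{v:h(v)=0\}=C-\bar x. \tag{3}$$

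Fix $\lambda_1$. It suffices to show that (3) implies the first-order equation of the relevant case and that, given this equation, (3) is equivalent to the semidefiniteness condition.

*The first-order equation.* Assume (3) and suppose that the equation cannot be satisfied. In each case we find $u,w$ with $p^\top u<0$ and $p^\top w<0$ for which (1) fails, contradicting Lemma 2.1.

(a) Here $r\ne0$ and $p\notin\mathbb Rr$, so $p$ and $r$ are linearly independent. Choose $u,w$ with $p^\top u=p^\top w=-1$, $r^\top u=1$ and $r^\top w=-1$. Then $h(tu)h(tw)=-t^2+O(t^3)$.

(b) Here $r=0$ and $p$ is not in the range $(\ker B_2)^\perp$ of $B_2$. Choose $u=w\in\ker B_2$ with $p^\top u<0$. Then $h(tu)=0$ for all $t$.

(c) Here $r=0$ and $p\ne0$. The sets $\{v:v^\top B_2v>0\}$ and $\{v:v^\top B_2v<0\}$ are open and nonempty, so they contain points $u$ and $w$, respectively, outside the hyperplane $p^\perp$. Replacing $u$ by $-u$ or $w$ by $-w$ if necessary, we have $p^\top u<0$ and $p^\top w<0$. Then $h(tu)>0>h(tw)$ for all $t>0$.

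*The semidefiniteness condition.* Assume the first-order equation, and put $\lambda_2:=0$ in (b) and (c). Then $p+\lambda_2r$ is orthogonal to $Z$. Indeed, it is zero in (a) and (c), while in (b) it equals $-B_2y$ and $Z=\ker B_2$. Therefore

$$q(v)=q(v)+\lambda_2h(v)=\tfrac12v^\top(H+\lambda_2B_2)v,\qquad\forall v\in Z. \tag{4}$$

So (3) holds if and only if $H+\lambda_2B_2$ is positive semidefinite on $Z$, which is the stated condition in each case. □

We now relate the argument to earlier work.

**Remark 3.2** The reduction to (3) and the identity (4) are standard, and they also appear in [3]. The simplification concerns the first-order equations, for which [3] uses:

- (i) the necessary optimality condition in terms of the polar of the contingent cone;
- (ii) the formula for the contingent cone at a regular point, quoted from Di and Poliquin [2];
- (iii) a second formula for this cone at a singular point of a quadric;
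- (iv) the lemma of Peng and Yuan [6, Lemma 3.10] that the zeros of an indefinite quadratic form have convex hull $\mathbb R^n$.

Lemma 2.1 and the three choices of $u,w$ replace all four ingredients, including the proofs of those that [3] only quotes.

**Remark 3.3** The idea behind Lemma 2.1 is classical. Multiplier rules can be derived from Brouwer's fixed point theorem (see Halkin [4]), and for one constraint the intermediate value theorem suffices. Our treatment of case (a) is this familiar argument. Nguyen and Sheu [5] studied how the zero set of one quadratic function can separate the set where another is negative, in connection with the S-lemma with equality. What we add is the observation that the same one-segment argument also settles the singular cases (b) and (c), and hence the whole theorem.

**Remark 3.4** Two other routes cover only part of the theorem. The Lagrange multiplier rule, which has short proofs such as [1], gives the first-order equation in (a), but gives no information when $r=0$. The S-lemma with equality [7, Theorem 3] states that, if $h$ takes both signs and $B_2\ne0$, then (3) implies $q+\lambda_2h\ge0$ on $\mathbb R^n$ for some $\lambda_2$. This is considerably harder to prove than Lemma 2.1, and it leaves out case (b) as well as case (a) with $B_2=0$.

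## 4 Conclusions

We have given a self-contained proof of the theorem of Flores-Bazán and Mastroeni on optimality and strong duality for a quadratic problem with two quadratic equality constraints, one of which is kept as a geometric constraint. One sign lemma yields the first-order conditions in all three cases, and one identity yields the second-order conditions.
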